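\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage[numbers]{natbib}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{prop}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{exam}[lemma]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{{\rm E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\Y}{\bm{Y}}
\newcommand{\Z}{\bm{Z}}
\newcommand{\zero}{\bm{0}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\qdim}{qdim}
\allowdisplaybreaks

\begin{document}

\title[A quantitative continuity theorem for max-CFs]{A quantitative continuity theorem for the max-characteristic function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
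Falk and Stupfler proved that the max-characteristic functions (max-CFs) of nonnegative integrable random vectors converge pointwise to a max-CF if and only if the distributions converge in the Wasserstein metric. We make this quantitative at each individual limit. Let $e_k$ be the $k$-point quantization error of the limit. If the ratios of its nonzero components are bounded, the largest Wasserstein error compatible with a normalized uniform error $\delta$ in the max-CF has order $\min_k(k\delta+e_k)$, up to a logarithmic factor that is absent in dimension one. The critical H\"older exponent is then $1/(1+s)$, where $s$ is the upper quantization dimension. The lower bound holds for every limit, and so does the upper bound after a truncation term is added. An example shows that the formula for the exponent needs some condition on the ratios.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

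A transform that characterizes distributions raises the question of how close two distributions are when their transforms are close. We study this question for the max-characteristic function (max-CF), which \citet{fs17} derived from the $D$-norms of multivariate extreme-value theory.

All random vectors denoted by $\Y$, $\Z$ or $\Z^{(n)}$ are integrable and take values in $\R_+^d=[0,\infty)^d$. We write $|\x|$ for the maximum norm, and operations on vectors are componentwise. The letters $c,C$ stand for positive constants that depend only on $d$ and may change from line to line. The max-CF of $\Z$ is
\[
\varphi_{\Z}(\x)=\E\{M_{\x}(\Z)\},\qquad M_{\x}(\z)=\max(1,x_1z_1,\dots,x_dz_d),\qquad \x\in\R_+^d.
\]
The Wasserstein distance $d_W(\Y,\Z)$ is the infimum of $\E\|\Y-\Z\|_1$ over all couplings. By Kantorovich--Rubinstein duality, it is also the supremum of $\E f(\Y)-\E f(\Z)$ over the functions $f$ that are $1$-Lipschitz for $\|\cdot\|_1$; see \citet{villani}.

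The main theorem of \citet[Theorem 2.1]{fs17} says that $\varphi_{\Z^{(n)}}\to\varphi_{\Z}$ pointwise if and only if $d_W(\Z^{(n)},\Z)\to0$. It provides no rate. To speak of rates we put
\[
\Delta(\Y,\Z)=\sup_{\x\in\R_+^d\setminus\{\zero\}}\frac{|\varphi_{\Y}(\x)-\varphi_{\Z}(\x)|}{|\x|}.
\]
For $d=1$ this is the stop-loss distance; see \citet{rr90}. We also apply $\Delta$ and $d_W$ directly to distributions. The following lemma shows that $\Delta$ metrizes pointwise convergence on the set of max-CFs.

\begin{lemma}\label{lem:delta}
Put $N_{\Z}(t,\x)=\E\{\max(t,x_1Z_1,\dots,x_dZ_d)\}$ for $t\ge0$, $\x\ge\zero$. Then
\begin{equation}\label{eq:easy}
|N_{\Y}(t,\x)-N_{\Z}(t,\x)|\le|\x|\,\Delta(\Y,\Z)\le|\x|\,d_W(\Y,\Z).
\end{equation}
Moreover, $\varphi_{\Z^{(n)}}\to\varphi_{\Z}$ pointwise if and only if $\Delta(\Z^{(n)},\Z)\to0$.
\end{lemma}

\begin{proof}
We have $N_{\Z}(t,\x)=t\varphi_{\Z}(\x/t)$ for $t>0$, and $0\le N_{\Z}(t,\x)-N_{\Z}(0,\x)\le t$. This gives the first inequality. The second holds because $M_{\x}$ is $|\x|$-Lipschitz.

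Suppose that $\varphi_{\Z^{(n)}}\to\varphi_{\Z}$ pointwise. By the same two relations, $N_{\Z^{(n)}}\to N_{\Z}$ pointwise, also at $t=0$. In particular the means converge. The functions $N_{\Z^{(n)}}$ therefore have a common Lipschitz constant and converge uniformly on $[0,T]\times[0,1]^d$ for each $T$. For $t\ge T$ and $|\x|\le1$,
\[
0\le N_{\Z^{(n)}}(t,\x)-t\le N_{\Z^{(n)}}(T,\bm 1)-T\to\E(|\Z|-T)_+ .
\]
The limit also bounds $N_{\Z}(t,\x)-t$, and it tends to $0$ as $T\to\infty$. Since $\Delta(\Z^{(n)},\Z)$ is the supremum of $|N_{\Z^{(n)}}-N_{\Z}|$ over $t>0$, $|\x|=1$, it tends to $0$. The converse is clear.
\end{proof}

The theorem of Falk and Stupfler thus amounts to the statement that
\[
\omega_{\Z}(\delta)=\sup\{d_W(\Y,\Z):\ \Delta(\Y,\Z)\le\delta\}
\]
tends to $0$ with $\delta$. Our aim is to find the size of this modulus of continuity for a given $\Z$. Nothing beyond nonnegativity and integrability is assumed about $\Y$.

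Two features of $\Z$ enter the answer. The first is its \emph{quantization error}
\[
e_k(\Z)=\inf_{S\subset\R_+^d,\ 1\le\#S\le k}\E\{\dist(\Z,S)\},\qquad \dist(\z,S)=\min_{\ba\in S}\|\z-\ba\|_1 .
\]
The infimum is attained, and $e_k(\Z)\downarrow0$ as $k\to\infty$; see \citet{gl00}. We put
\[
\Omega_{\Z}(\delta)=\min_{k\ge1}\{k\delta+e_k(\Z)\},\qquad
\qdim(\Z)=\inf\{s>0:\ e_k(\Z)=O(k^{-1/s})\}.
\]
The number $\qdim(\Z)\in[0,\infty]$ is the upper quantization dimension of order one. The second feature is the largest ratio of nonzero components,
\[
\kappa(\z)=|\z|/\min\{z_i:\ z_i>0\},\qquad \kappa(\zero)=1.
\]
It is always finite, and it equals $1$ when $d=1$.

We prove that $\omega_{\Z}$ is at least of order $\Omega_{\Z}$ for every $\Z$, up to a factor $\log^{2d-2}(1/\delta)$, and at most of order $\Omega_{\Z}$ when $\kappa(\Z)$ is bounded. With an additional truncation term the upper bound holds for every $\Z$, and in that form it contains the theorem of Falk and Stupfler.

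The closest earlier work is that of \citet{fs19}, who restated their theorem in terms of the norms $N_{\Z}$ and of Hausdorff convergence of unit spheres. They noted the bound by $d_W$ in \eqref{eq:easy}, while their converse is qualitative. Quantitative converses are known for other weak distances. \citet{pp26}, extending a theorem of Pro\"{\i}nov, bound $d_W$ by a power of the Kolmogorov distance, and \citet{bg24} bound it by a power of the max-sliced Wasserstein distance. Those bounds are uniform over classes defined by support or moment conditions on both distributions, whereas we estimate the modulus from both sides at one given distribution. Errors of the order of $e_k$ also appear in \citet{ip11}, who recover a measure on a grid from specially designed linear measurements.

Our proofs borrow several known devices. The upper bound uses dyadic telescoping as in \citet{dss13} and \citet{fg15}, a decomposition in the manner of \citet{whitney}, and the counting argument behind the net-trees of \citet{hm06}. The lower bound uses the median splitting of \citet{bentley} and the cubature theorem of \citet{richter}.

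Section \ref{sec:rates} states the main theorem, derives it from two propositions and gives consequences and examples. The first proposition, an inequality for max-CFs, is proved in Section \ref{sec:upper}. The second, on approximation by discrete distributions, is proved in Section \ref{sec:lower}.

\section{Rates of convergence for max-characteristic functions}\label{sec:rates}

\begin{theorem}\label{thm:main}
Let $\Z$ be a nonnegative and integrable random vector in $\R^d$.
\begin{enumerate}
\item[(i)] For every nonnegative and integrable $\Y$, every $k\in\N$ and every $K\ge1$,
\[
d_W(\Y,\Z)\le C\Bigl\{e_k(\Z)+kK\log(2K)\,\Delta(\Y,\Z)+\E\bigl(|\Z|\ind_{\{\kappa(\Z)>K\}}\bigr)\Bigr\}.
\]
In particular, if $\kappa(\Z)\le K$ almost surely, then
\[
\omega_{\Z}(\delta)\le CK\log(2K)\,\Omega_{\Z}(\delta),\qquad\delta>0.
\]
\item[(ii)] Without any condition on $\kappa(\Z)$,
\[
\omega_{\Z}(\delta)\ge\frac{c\,\Omega_{\Z}(\delta)}{\log^{2d-2}\{2+\Omega_{\Z}(\delta)/\delta\}},\qquad\delta>0.
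\]
\end{enumerate}
\end{theorem}

Taking $\Y=\Z^{(n)}$ in (i), and letting first $n$ and then $k$ and $K$ tend to infinity, we recover the theorem of Falk and Stupfler. Since $\delta\le\Omega_{\Z}(\delta)\le\delta+\E\|\Z\|_1$, the denominator in (ii) is $O\{\log^{2d-2}(1/\delta)\}$ as $\delta\downarrow0$. For $d=1$ we obtain $c\,\Omega_Z\le\omega_Z\le C\,\Omega_Z$ for every $Z$, with absolute constants.

The proof rests on the next two results. For a finite set $S\subset(0,\infty)^d$ let
\[
\Sigma(S)=\sum_{\ba\in S}\kappa(\ba)\log\{2\kappa(\ba)\}.
\]

\begin{prop}\label{prop:upper}
For every nonempty finite $S\subset(0,\infty)^d$ and all $\Y,\Z$,
\[
d_W(\Y,\Z)\le C\bigl[\E\{\dist(\Z,S)\}+\Sigma(S)\,\Delta(\Y,\Z)\bigr].
\]
\end{prop}

\begin{prop}\label{prop:sparse}
Let $\mu$ be a finite measure on $\R_+^d$ with finite first moment, let $S\subset\R_+^d$ be finite and nonempty, and let $n>0$ be real. There is a measure $\mu'$ with the same total mass, carried by at most $\#S+n$ points of $\R_+^d$, such that
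\[
\Bigl|\int M_{\x}\,d(\mu-\mu')\Bigr|\le C|\x|\,\frac{\log^{2d-2}(2+n)}{n}\int\dist(\z,S)\,\mu(d\z),\qquad\x\in\R_+^d.
\]
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We begin with (i). Put $\varepsilon=1/(2K)$ and define maps of $\R_+^d$ into itself by
\[
\Phi(\z)_i=\max(z_i,\varepsilon|\z|),\qquad
\Psi(\z)_i=2\max(z_i,\varepsilon|\z|)-\max(z_i,2\varepsilon|\z|).
\]
They are $1$- and $3$-Lipschitz, respectively, for the maximum norm. We have $|\Phi(\z)|=|\z|$, $\Psi\circ\Phi=\Psi$ and $\zero\le\Psi(\z)\le\z$, and $\Psi(\z)=\z$ if $\kappa(\z)\le K$. Since $\|\z-\Psi(\z)\|_1=\sum_i\{z_i-\Psi(\z)_i\}$, inequality \eqref{eq:easy} with $t=0$ gives
\[
\E\|\Y-\Psi(\Y)\|_1\le\E\|\Z-\Psi(\Z)\|_1+4d\,\Delta(\Y,\Z).
\]
The triangle inequality through $\Psi(\Y)$ and $\Psi(\Z)$ now yields
\begin{equation}\label{eq:reduce}
d_W(\Y,\Z)\le2d\,\E\bigl(|\Z|\ind_{\{\kappa(\Z)>K\}}\bigr)+4d\,\Delta(\Y,\Z)+3d\,d_W(\Phi(\Y),\Phi(\Z)).
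\end{equation}
Next, $M_{\x}\circ\Phi=M_{\Phi(\x)}$, so that $\Delta(\Phi(\Y),\Phi(\Z))\le\Delta(\Y,\Z)$. Let $S\subset(0,\infty)^d$ have at most $k$ points. As $\kappa\le2K$ on $\Phi(S)$, Proposition \ref{prop:upper} for the set $\Phi(S)$ bounds the last term of \eqref{eq:reduce} by
\[
C\bigl[\E\{\dist(\Z,S)\}+kK\log(2K)\,\Delta(\Y,\Z)\bigr].
\]
The infimum of the expectation over such $S$ is $e_k(\Z)$, because $(0,\infty)^d$ is dense in $\R_+^d$. This proves (i).

For (ii), let $P$ be the distribution of $\Z$. Write $e_j=e_j(\Z)$, $\Omega=\Omega_{\Z}(\delta)$ and $\Lambda=\log^{2d-2}(2+\Omega/\delta)\ge1$. It suffices to find a distribution $Q$ with
\begin{equation}\label{eq:goal}
\Delta(P,Q)\le C\Lambda\delta,\qquad d_W(P,Q)\ge\Omega/66,
\end{equation}
where we may assume $C\ge1$. Indeed, replacing $Q$ by $(1-t)P+tQ$ multiplies both distances by $t$, by duality in the case of $d_W$, and we take $t=1/(C\Lambda)$.

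Choose $k$ with $\Omega=k\delta+e_k$, and a set $S$ attaining $e_k$. By minimality $\#S=k$ and
\begin{equation}\label{eq:minimal}
e_j\ge e_k-(j-k)\delta,\qquad j\ge1.
\end{equation}

Suppose first that $e_k\ge k\delta/32$, so that $\Omega\le33e_k$. Apply Proposition \ref{prop:sparse} to $P$ and $S$ with $n=e_k/(2\delta)\le\Omega/\delta$. It gives a distribution $Q$ with $j\le k+n$ atoms and $\Delta(P,Q)\le C\Lambda\delta$. By \eqref{eq:minimal}, $d_W(P,Q)\ge e_j\ge e_k/2$, and \eqref{eq:goal} holds.

Suppose now that $e_k<k\delta/32$, so that $\Omega\le33k\delta/32$. If $k=1$, the distribution of $\Z+(\delta,0,\dots,0)$ satisfies \eqref{eq:goal}. Let $k\ge2$, and let $(V_{\ba})_{\ba\in S}$ be a Borel partition of $\R_+^d$ according to a nearest point of $S$ for $\|\cdot\|_1$. For $\ba\in S$ let $\ba^*$ be a nearest other point of $S$, and put $r_{\ba}=\|\ba-\ba^*\|_1$. Deleting $\ba$ from $S$ shows that $e_{k-1}\le e_k+r_{\ba}P(V_{\ba})$. Hence $r_{\ba}P(V_{\ba})\ge\delta$ by \eqref{eq:minimal}, and
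\[
\mu=\sum_{\ba\in S}\frac{\delta}{r_{\ba}P(V_{\ba})}\,P|_{V_{\ba}}
\]
satisfies $\mu\le P$ and $\mu(V_{\ba})=\delta/r_{\ba}$.

Colour the points of $S$ red or blue by independent fair coins, and delete $\ba$ if $\ba$ is red and $\ba^*$ is blue. On average $k/4$ points are deleted. So there is $S'\subset S$ with $\#S'\le3k/4$ that contains $\ba$ or $\ba^*$ for each $\ba\in S$. Then
\[
\int\dist(\z,S')\,\mu(d\z)\le e_k+\sum_{\ba\in S}r_{\ba}\mu(V_{\ba})\le2k\delta.
\]
Apply Proposition \ref{prop:sparse} to $\mu$ and $S'$ with $n=k/8\le\Omega/\delta$. The resulting $\mu'$ is carried by a set $T$ of at most $7k/8$ points, and $Q=P-\mu+\mu'$ is a distribution with $\Delta(P,Q)\le C\Lambda\delta$. The open $\|\cdot\|_1$-balls with centres $\ba\in S$ and radii $r_{\ba}/2$ are disjoint, so at least $k/8$ of them miss $T$. Testing with the $1$-Lipschitz function $\dist(\cdot,T)$, we get
\[
d_W(P,Q)\ge\int\dist(\z,T)\,\mu(d\z)\ge\sum_{\ba\in S}\dist(\ba,T)\frac{\delta}{r_{\ba}}-e_k
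\ge\frac{k\delta}{16}-e_k\ge\frac{k\delta}{32}.
\]
This establishes \eqref{eq:goal} in the remaining case.
\end{proof}

A first consequence identifies the limits at which rates of convergence carry over without loss.

\begin{cor}
We have $\omega_{\Z}(\delta)=O(\delta)$ as $\delta\downarrow0$ if and only if the distribution of $\Z$ has finite support.
\end{cor}

\begin{proof}
If the support is finite, then $\kappa(\Z)$ is bounded and some $e_k(\Z)$ vanishes, so Theorem \ref{thm:main}(i) applies. Conversely, if $\omega_{\Z}(\delta)=O(\delta)$, part (ii) gives an integer $N$ with $\Omega_{\Z}(\delta)\le N\delta$ for all small $\delta$. The minimizing $k$ is then at most $N$, so $e_N(\Z)\le N\delta$. Hence $e_N(\Z)=0$.
\end{proof}

We now turn to the critical H\"older exponent
\[
\theta(\Z)=\sup\{\theta\ge0:\ \omega_{\Z}(\delta)=O(\delta^\theta)\text{ as }\delta\downarrow0\}.
\]

\begin{cor}\label{cor:exponent}
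Let $\Z$ be nonnegative and integrable.
\begin{enumerate}
\item[(i)] We have $\theta(\Z)\le1/\{1+\qdim(\Z)\}$.
\item[(ii)] Equality holds if $\E\{|\Z|\kappa(\Z)^q\}<\infty$ for all $q>0$.
\item[(iii)] If $\E|\Z|^p<\infty$ for some $p>1$, then $\theta(\Z)\ge1/(1+d)$. If, in addition, the distribution of $\Z$ has a nonzero absolutely continuous part, then $\qdim(\Z)=d$ and equality holds in {\rm(i)}.
\end{enumerate}
\end{cor}

\begin{proof}
For $s>0$ we have
\begin{equation}\label{eq:legendre}
e_k(\Z)=O(k^{-1/s})\iff\Omega_{\Z}(\delta)=O(\delta^{1/(1+s)}).
\end{equation}
From left to right, take $k=\lceil\delta^{-s/(1+s)}\rceil$. Conversely, if $\Omega_{\Z}(\delta)\le B\delta^{1/(1+s)}$, the minimizing index is at most $B\delta^{-s/(1+s)}$. Given a large $k$, choose $\delta$ to make this bound equal to $k$. Then $e_k(\Z)\le B\delta^{1/(1+s)}=O(k^{-1/s})$.

Assertion (i) follows from \eqref{eq:legendre}, Theorem \ref{thm:main}(ii) and $\Omega_{\Z}(\delta)\ge\delta$. For (ii), take $K=\delta^{-\gamma}$ in Theorem \ref{thm:main}(i), where $0<\gamma<1$. Markov's inequality with $q=1/\gamma$ gives
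\[
\omega_{\Z}(\delta)\le C\,\Omega_{\Z}\{\delta^{1-\gamma}\log(2\delta^{-\gamma})\}+O(\delta).
\]
Now use \eqref{eq:legendre} and let $\gamma\downarrow0$.

For (iii), let $\ell\in\N$, $N=\lceil\ell/(p-1)\rceil$ and
\[
S=\bigl\{2^{n-\ell}\bm j:\ n\in\{0,\dots,N\},\ \bm j\in\{1,\dots,2^\ell\}^d\bigr\}.
\]
Then $\dist(\z,S)\le d2^{-\ell}\max(1,2|\z|)$ if $|\z|\le2^N$, and $\dist(\z,S)\le d|\z|$ otherwise. Thus $\E\{\dist(\Z,S)\}=O(2^{-\ell})$. From $\kappa(\bm j)\le\min(2^\ell,\sum_i2^\ell/j_i)$ we get $\Sigma(S)=O(\ell^32^{\ell d})$. Proposition \ref{prop:upper}, with $2^\ell$ of order $\delta^{-1/(1+d)}$, gives $\theta(\Z)\ge1/(1+d)$, and so $\qdim(\Z)\le d$ by (i).

If there is a nonzero absolutely continuous part, the distribution dominates a nonzero measure with bounded density. For a small fixed $b>0$, any $k$ balls of radius $bk^{-1/d}$ cover at most half of the mass of that measure. Hence $\inf_kk^{1/d}e_k(\Z)>0$, and $\qdim(\Z)\ge d$.
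\end{proof}

For familiar models of extreme-value theory, the exponent can be much larger than $1/(1+d)$.

\begin{exam}
Let $Z_i=\exp\{W_i-{\rm var}(W_i)/2\}$, where $\bm W$ is centered Gaussian with a covariance matrix of rank $r\ge1$. Such vectors generate the H\"usler--Reiss $D$-norms, and $|\Z|$ and $\kappa(\Z)$ have moments of all orders. Some $r$ components of $\Z$ have a joint density, so $\qdim(\Z)\ge r$ by the argument just given.

For the reverse inequality, write $\Z=F(\bm G)$ with $\bm G$ standard normal in $\R^r$. On $[-T,T]^r$ the map $F$ has Lipschitz constant $\exp\{O(T)\}$. Using the image of a grid in this cube, and the Cauchy--Schwarz inequality outside it, we find
\[
e_k(\Z)\le\exp\{O(T)\}\,k^{-1/r}+O\{\exp(-T^2/4)\}.
\]
The choice $T=(\log k)^{2/3}$ gives $\qdim(\Z)=r$. Therefore $\theta(\Z)=1/(1+r)$, whatever the value of $d$.
\end{exam}

\begin{exam}
Let $Z_i=\max_{1\le j\le r}b_{ij}\zeta_j$, where all $b_{ij}>0$ and the $\zeta_j$ are independent Fr\'echet variables of index $\alpha>1$. This max-stable vector has bounded $\kappa(\Z)$. It is a Lipschitz image of $(\zeta_1,\dots,\zeta_r)$, whose quantization dimension is $r$ by Corollary \ref{cor:exponent}(iii). Hence $\theta(\Z)\ge1/(1+r)$.
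\end{exam}

Heavy tails, on the other hand, can make the exponent arbitrarily small.

\begin{exam}
Let $d=1$, $\beta>0$, and let $\Pr(Z=2^j)$ be proportional to $2^{-j}j^{-1-\beta}$, $j\ge1$. The set $\{2,4,\dots,2^k\}$ shows that $e_k(Z)=O(k^{-\beta})$. This order is exact, since any $k$ points miss at least $k$ of the disjoint intervals $(\frac34 2^j,\frac54 2^j)$, $1\le j\le2k$. By Theorem \ref{thm:main}, $\omega_Z(\delta)$ has the exact order $\delta^{\beta/(1+\beta)}$ as $\delta\downarrow0$. Every exponent in $(0,1)$ thus occurs.
\end{exam}

The last example shows that no single value of $q$ is enough in Corollary \ref{cor:exponent}(ii).

\begin{exam}
Let $\Z=(2^{-J},1+2^{-J})$, where $\Pr(J=j)$ is proportional to $2^{-sj}$, $j\ge1$, for some $s>0$. Then $\E\{|\Z|\kappa(\Z)^q\}<\infty$ for $q<s$. Also $\qdim(\Z)=0$, as $e_k(\Z)$ decays geometrically.

Put $h=2^{-j-1}$ and $\tau=\Pr(J=j+1)$, which has order $h^s$. Define the distribution of $\Y$ by removing mass $\tau$ from each of $(h,1+h)$ and $(2h,1+2h)$, and adding mass $\tau$ to each of $(h,1+2h)$ and $(2h,1+h)$. The test function $|z_2-z_1-1|$ gives $d_W(\Y,\Z)\ge2\tau h$. From $M_{\x}(\z)=1+\int_1^\infty(1-\ind_{\{x_1z_1\le t\}}\ind_{\{x_2z_2\le t\}})\,dt$ we see that $|\varphi_{\Y}(\x)-\varphi_{\Z}(\x)|$ is $\tau$ times the length of
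\[
[1,\infty)\cap[x_1h,2x_1h)\cap[x_2(1+h),x_2(1+2h)).
\]
This set is empty unless $x_2\le2x_1h$, and its length is at most $x_2h$. So $\Delta(\Y,\Z)\le2\tau h^2$. Letting $j\to\infty$, we obtain $\theta(\Z)\le(s+1)/(s+2)<1$.
\end{exam}

We do not have a formula for $\theta(\Z)$ that covers all distributions, and we do not know whether a logarithmic factor is needed in Theorem \ref{thm:main}(ii) when $d\ge2$.

\subsection{An inequality for max-characteristic functions}\label{sec:upper}

In this section we prove Proposition \ref{prop:upper}. The \emph{weight} $w(g)$ of a function $g$ on $\R_+^d$ is the infimum of $\sum_j|\gamma_j||\x_j|$ over all finite representations $g=\gamma_0+\sum_j\gamma_jM_{\x_j}$, and is infinite if there is none. The weight is subadditive and absolutely homogeneous. If it is finite, then
\begin{equation}\label{eq:weight}
|\E g(\Y)-\E g(\Z)|\le w(g)\,\Delta(\Y,\Z).
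\end{equation}
We shall approximate a Lipschitz function by a function of weight at most $C\Sigma(S)$, and then dominate the error by a second function of such weight. The second step removes the need for assumptions on $\Y$.

A \emph{box} is a product of $d$ intervals, each of the form $[0,\beta]$ or $(\alpha,\beta]$ with $0<\alpha<\beta<\infty$. For a box $R$, let $\lambda(R)$ be the smallest positive endpoint of these intervals. The next lemma is an integrated form of the inversion formula of \citet{fs17}.

\begin{lemma}\label{lem:box}
If $R$ is a box and $0<s<u$, then $\z\mapsto\int_s^u\ind_R(\z/t)\,dt$ has weight at most $2^{d+1}/\lambda(R)$.
\end{lemma}

\begin{proof}
The function $\ind_R$ is a signed sum of at most $2^d$ indicators $\ind_{\{\z\le\bb\}}$ with $\min_ib_i\ge\lambda(R)$. For each of them,
\[
\int_s^u\ind_{\{\z\le t\bb\}}\,dt=uM_{1/(u\bb)}(\z)-sM_{1/(s\bb)}(\z),
\]
which has weight at most $2/\min_ib_i$.
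\end{proof}

Since only dilations are available for smoothing, we work on $\R_+^d\setminus\{\zero\}$ with the distance ratio metric
\[
\varrho(\y,\z)=\log\Bigl\{1+\frac{|\y-\z|}{\min(|\y|,|\z|)}\Bigr\};
\]
see \citet{vuorinen}. The triangle inequality follows from
\[
\Bigl(1+\frac{|\x-\y|}{|\x|}\Bigr)\Bigl(1+\frac{|\y-\z|}{|\y|}\Bigr)\ge1+\frac{|\x-\z|}{|\x|},
\]
which holds because $|\y|\le|\x|+|\x-\y|$. We have $\varrho(\z,t\z)=|\log t|$ and, with $\varrho=\varrho(\y,\z)$,
\begin{equation}\label{eq:rho}
\bigl|\log(|\y|/|\z|)\bigr|\le\varrho,\qquad
\tfrac12|\z|\min(1,\varrho)\le|\y-\z|\le|\z|\{\exp(\varrho)-1\}.
\end{equation}
The last expression is at most $2|\z|\varrho$ when $\varrho\le1$. In this section the words distance, diameter and ball refer to $\varrho$, while $\dist$ keeps its earlier meaning. For $\ba\in(0,\infty)^d$ we write $\underline a=\min_ia_i=|\ba|/\kappa(\ba)$.

\begin{lemma}\label{lem:cone}
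Let $\ba\in(0,\infty)^d$, $0<\eta\le1/2$ and $0\le r\le\eta\underline a$. There is a function $u$ of weight at most $C\kappa(\ba)$ that vanishes outside the closed ball of radius $6\eta$ about $\ba$ and satisfies
\[
0\le u(\z)\le\sum_{i=1}^d(|z_i-a_i|-r)_+,
\]
with equality on the right if $|\z-\ba|\le\eta\underline a$.
\end{lemma}

\begin{proof}
Put $q=\exp(2\eta)$, so that $1/q<1-\eta$ and $1+\eta<q$. Let $R=\prod_j(a_jq^{-2},a_jq^2]$, $R_i^+=\{\y\in R:y_i>a_i+r\}$ and $R_i^-=\{\y\in R:y_i\le a_i-r\}$. Define
\[
u(\z)=\sum_{i=1}^d\Bigl\{(a_i+r)\int_1^q\ind_{R_i^+}(\z/t)\,dt+(a_i-r)\int_{1/q}^1\ind_{R_i^-}(\z/t)\,dt\Bigr\}.
\]
Lemma \ref{lem:box} gives the bound on the weight. The first integrand vanishes unless $t<z_i/(a_i+r)$, and the second unless $t\ge z_i/(a_i-r)$. The two terms are therefore at most $(z_i-a_i-r)_+$ and $(a_i-r-z_i)_+$.

If $|\z-\ba|\le\eta\underline a$, all $z_j/a_j$ lie in $(1/q,q)$. Then $\z/t\in R$ for all $t\in[1/q,q]$, while $z_i/(a_i+r)<q$ and $z_i/(a_i-r)>1/q$. So both bounds are attained. Finally, if $u(\z)>0$, all $z_j/a_j$ lie in $[q^{-3},q^3]$. Then $|z_j-a_j|\le(q^3-1)\min(z_j,a_j)$ for every $j$, whence $\varrho(\z,\ba)\le6\eta$.
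\end{proof}

For integers $\ell\ge0$ put $h_\ell=2^{-\ell}$, $q_\ell=\exp(h_\ell)$ and
\[
A_\ell F(\z)=\frac1{q_\ell-1}\int_1^{q_\ell}F(\z/t)\,dt.
\]
Divide each shell $\{\z\in\R_+^d:2^n<|\z|\le2^{n+1}\}$, $n\in\mathbb Z$, into cubes of side $s=2^nh_\ell$ that are products of the intervals $[0,s],(s,2s],\dots$. These cubes are the \emph{cells} of level $\ell$. They have diameter at most $h_\ell$, and each level refines the preceding one. The side of the cell containing $\y$ lies between $h_\ell|\y|/2$ and $h_\ell|\y|$.

By \eqref{eq:rho}, a cell of level $\ell$ that meets the ball of radius $50h_\ell$ about a point $\z$ has side at least $ch_\ell|\z|$ and lies in $\{\y:|\y-\z|\le Ch_\ell|\z|\}$. Comparing volumes, we see that there are at most $C$ such cells. A set is \emph{$h_\ell$-separated} if its points are at mutual distances at least $h_\ell$. Such a set has at most one point in each cell of level $\ell+1$, and hence at most $C$ points in any ball of radius $50h_\ell$. We call this the packing bound.

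A \emph{piece} of level $\ell$ is a nonempty set $R\cap q_\ell R'$, where $R$ and $R'$ are cells of level $\ell$. The pieces of a given level are boxes, and they partition $\R_+^d\setminus\{\zero\}$.

\begin{lemma}\label{lem:pieces}
Let $T\subset(0,\infty)^d$ be finite. Suppose that $F$ is constant on each piece of level $\ell$, that $|F(\y)|\le h_\ell|\y|$ for all $\y$, and that $F(\y)=0$ when $\varrho(\y,T)>40h_\ell$. Then $w(A_\ell F)\le C\sum_{\ba\in T}\kappa(\ba)$.
\end{lemma}

\begin{proof}
Let $R\cap q_\ell R'$ be a piece that meets the closed ball of radius $40h_\ell$ about some $\ba\in T$. Both $R$ and $R'$ meet the ball of radius $50h_\ell$ about $\ba$, so there are at most $C$ such pieces for each $\ba$. On the piece, $|F|\le Ch_\ell|\ba|$. A positive endpoint $\beta$ of $R$ or $R'$ in coordinate $i$ is a multiple of the side of that cell. Thus $\beta\ge ch_\ell|\ba|$, and so $a_i\le\beta+Ch_\ell|\ba|\le C\beta$. It follows that $\lambda(R\cap q_\ell R')\ge c\underline a$. By Lemma \ref{lem:box} and $q_\ell-1\ge h_\ell$, the piece contributes at most $C|\ba|/\underline a=C\kappa(\ba)$ to the weight.
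\end{proof}

Now fix $S$ as in Proposition \ref{prop:upper}. Choose $S_0\subset S_1\subset\cdots$ such that $S_\ell$ is a maximal $h_\ell$-separated subset of $S$. Every point of $S$ is at distance less than $h_\ell$ from $S_\ell$. For $\ba\in S$ let $\ell(\ba)$ be the first $\ell$ with $\ba\in S_\ell$.

A pair $(\ba,\ell)$ with $\ba\in S_\ell$ is \emph{active} if $\ell=0$, or if another point of $S_\ell$ is at distance at most $16h_\ell$ from $\ba$. Otherwise it is \emph{inactive}. There are finitely many active pairs. The pair $(\ba,\ell(\ba))$ is active, because for $\ell(\ba)\ge1$ some point of $S_{\ell(\ba)-1}$ lies within $2h_{\ell(\ba)}$ of $\ba$. If $(\ba,\ell)$ is inactive, then
\begin{equation}\label{eq:gap}
\varrho(\ba,\bb)<h_\ell\quad\text{or}\quad\varrho(\ba,\bb)>15h_\ell\qquad\text{for every }\bb\in S,
\end{equation}
as one sees by taking a point of $S_\ell$ at distance less than $h_\ell$ from $\bb$.

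Put $L(\ba)=\lceil\log_2\kappa(\ba)\rceil+7$, so that
\begin{equation}\label{eq:L}
2^{-L(\ba)}|\ba|\le\underline a/128.
\end{equation}
We call $(\ba,\ell)$ \emph{marked} if $(\ba,m)$ is active for some $m$ with $m\le\ell\le m+L(\ba)$. Active pairs are marked.

\begin{lemma}\label{lem:count}
The sum of $\kappa(\ba)$ over all marked pairs $(\ba,\ell)$ is at most $C\Sigma(S)$.
\end{lemma}

\begin{proof}
The pairs with $\ell\le2L(\ba)$ contribute at most $\sum_{\ba}\{2L(\ba)+1\}\kappa(\ba)\le C\Sigma(S)$. Every other marked pair comes from an active pair $(\ba,m)$ with $m>L(\ba)$, and each such active pair accounts for at most $\{L(\ba)+1\}\kappa(\ba)$.

Given such a pair, choose $\ba'\in S_m\setminus\{\ba\}$ with $\varrho(\ba,\ba')\le16h_m$. By \eqref{eq:rho} and \eqref{eq:L}, $|\ba-\ba'|\le32h_m|\ba|\le\underline a/8$. So $\kappa(\ba)$ and $\kappa(\ba')$ differ by a factor of at most $2$. Charge the pair to a point $\bb\in\{\ba,\ba'\}$ for which $\ell(\bb)$ is largest. The amount charged is at most $C\kappa(\bb)\log\{2\kappa(\bb)\}$.

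Both $\ba$ and $\ba'$ belong to $S_{\ell(\bb)}$, so $h_{\ell(\bb)}\le16h_m$. Hence $\ell(\bb)\le m\le\ell(\bb)+4$. For given $\bb$ and $m$, the packing bound leaves at most $C$ choices of $\ba$. Each $\bb$ is thus charged at most $C$ times.
\end{proof}

We measure errors by the function
\[
\sigma(\z)=|\z|\min\{1,\varrho(\z,S)\},\qquad\sigma(\zero)=0.
\]
By \eqref{eq:rho}, $\sigma(\z)\le2\min_{\ba\in S}|\z-\ba|\le2\dist(\z,S)$.

\begin{lemma}\label{lem:approx}
Let $f$ be $1$-Lipschitz for $\|\cdot\|_1$, with $f(\zero)=0$. There is a function $g$ with $w(g)\le C\Sigma(S)$ and $|f-g|\le C\sigma$ on $\R_+^d$.
\end{lemma}

\begin{proof}
For each cell of level $\ell$ choose a point of $S_\ell$ at minimal distance from the cell, and call it $\pi_\ell(\y)$ for every $\y$ in the cell. Then
\begin{equation}\label{eq:pi}
\varrho(\y,\pi_\ell(\y))\le\varrho(\y,S)+2h_\ell.
\end{equation}
Put $F_\ell=f\circ\pi_\ell$, with $F_\ell(\zero)=0$. Let $G_0=F_0$ and
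\[
G_\ell(\y)=F_\ell(\y)-\frac{F_{\ell-1}(\y)+q_\ell F_{\ell-1}(\y/q_\ell)}{1+q_\ell},\qquad\ell\ge1.
\]
Since $q_{\ell-1}=q_\ell^2$, splitting $[1,q_{\ell-1}]$ at $q_\ell$ gives
\begin{equation}\label{eq:telescope}
A_\ell G_\ell=A_\ell F_\ell-A_{\ell-1}F_{\ell-1},\qquad\ell\ge1.
\end{equation}
Let $\chi_\ell$ be the indicator of the union of the cells of level $\ell$ at distance at most $2h_\ell$ from $S$. We define
\[
g=\sum_{\ell\ge0}A_\ell(\chi_\ell G_\ell).
\]

Suppose that $\chi_\ell(\y)=1$. Then $\varrho(\y,S)\le3h_\ell$, and by \eqref{eq:pi} the point $\pi_\ell(\y)$ is within $5h_\ell$ of $\y$. If $\ell\ge1$, the points $\pi_{\ell-1}(\y)$ and $\pi_{\ell-1}(\y/q_\ell)$ are within $9h_\ell$ of $\y$. By \eqref{eq:rho}, and by $f(\zero)=0$ when $\ell=0$,
\begin{equation}\label{eq:G}
|\chi_\ell(\y)G_\ell(\y)|\le Ch_\ell|\y|.
\end{equation}
These three points all lie in $S_\ell$. If $(\pi_\ell(\y),\ell)$ is inactive, they therefore coincide, and $G_\ell(\y)=0$. Thus $\chi_\ell G_\ell$ vanishes outside the closed balls of radius $5h_\ell$ about the points $\ba$ with $(\ba,\ell)$ active. It is also constant on the pieces of level $\ell$. The sum defining $g$ is therefore finite, and Lemmas \ref{lem:pieces} and \ref{lem:count} give $w(g)\le C\Sigma(S)$.

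By \eqref{eq:G}, the term of index $\ell$ in $g(\z)$ has modulus at most $Ch_\ell|\z|$. Hence $|f(\z)-g(\z)|\le C|\z|$, which suffices if $\z=\zero$ or $\varrho(\z,S)>1$. Otherwise let $n\ge0$ satisfy $\varrho(\z,S)\le h_n$. For $\ell\le n$ and $1\le t\le q_\ell$ we have $\chi_\ell(\z/t)=1$. By \eqref{eq:telescope}, the terms with $\ell\le n$ add up to $A_nF_n(\z)$. By \eqref{eq:pi}, this is an average of values of $f$ at points within $5h_n$ of $\z$. Adding the geometric tail, we get $|f(\z)-g(\z)|\le Ch_n|\z|$. To conclude, take the largest such $n$, or let $n\to\infty$ if $\z\in S$.
\end{proof}

\begin{lemma}\label{lem:majorant}
There is a function $\psi$ with $w(\psi)\le C\Sigma(S)$ and $c\,\sigma\le\psi\le C\dist(\cdot,S)$ on $\R_+^d$.
\end{lemma}

\begin{proof}
We take $\psi=\psi_1+\psi_2+\psi_3$ with nonnegative summands. They cover, in turn, the points far from $S$, the marked levels, and the long runs of inactive levels.

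Let $r_0=\min_{\ba\in S}|\ba|/2$ and
\[
\psi_1(\z)=\min_{\ba\in S}\bigl|\,|\ba|-\max(|\z|,r_0)\bigr|.
\]
This is a continuous piecewise linear function of $|\z|$, constant near $0$, with at most $2\#S$ changes of slope, each of size at most $2$. Since $\max(t,|\z|)=tM_{\bm1/t}(\z)$ has weight at most $1$ for $t>0$, we get $w(\psi_1)\le4\#S\le C\Sigma(S)$. Also $\psi_1\le\dist(\cdot,S)$.

Select the cells of level $\ell$ that are at distance at least $2h_\ell$ from $S$, and at distance at most $34h_\ell$ from some $\ba$ with $(\ba,\ell)$ marked. Let $H_\ell$ equal the side of the cell on each selected cell, and $0$ elsewhere. Put $\psi_2=\sum_\ell A_\ell H_\ell$. Lemmas \ref{lem:pieces} and \ref{lem:count} give $w(\psi_2)\le C\Sigma(S)$. If $A_\ell H_\ell(\z)>0$, then $h_\ell\le\varrho(\z,S)\le36h_\ell$. This holds for at most six values of $\ell$, and for each of them $A_\ell H_\ell(\z)\le h_\ell|\z|\le\sigma(\z)$. So $\psi_2\le6\sigma$.

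For an active pair $(\ba,m)$, let $n\in\{m,m+1,\dots,\infty\}$ be maximal such that $(\ba,\ell)$ is inactive for all integers $\ell$ with $m<\ell\le n$. If $n>m+L(\ba)$, let $u_{\ba,m}$ be the function of Lemma \ref{lem:cone} with
\[
\eta=h_{m+1},\qquad r=4h_n|\ba|\qquad(h_\infty=0).
\]
The condition $r\le\eta\underline a$ follows from \eqref{eq:L}. Let $\psi_3$ be the sum of all these functions. By Lemma \ref{lem:count}, $w(\psi_3)\le C\Sigma(S)$.

Suppose that $u_{\ba,m}(\z)>0$. Then $|\z-\ba|>r$, so \eqref{eq:rho} and Lemma \ref{lem:cone} give $2h_n<\varrho(\z,\ba)\le6h_{m+1}$. There is thus an integer $\ell$ with $m<\ell\le n$ and $2h_\ell<\varrho(\z,\ba)\le6h_\ell$. By \eqref{eq:gap}, $h_\ell\le\varrho(\z,S)\le6h_\ell$, and therefore
\[
u_{\ba,m}(\z)\le d|\z-\ba|\le Ch_\ell|\z|\le C\sigma(\z).
\]
For a given $\z$ there are at most three possible values of $\ell$. For each of them there are at most $C$ possible points $\ba\in S_\ell$, by the packing bound. The pair $(\ba,\ell)$ determines $m$ as the last active level of $\ba$ before $\ell$. Hence $\psi_3\le C\sigma$, and the upper bound on $\psi$ follows.

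For the lower bound we may assume $\sigma(\z)>0$. Let first $\varrho(\z,S)>32$. No $\ba\in S$ has $|\z|/2\le|\ba|\le2|\z|$, since $|\z-\ba|\le\max(|\z|,|\ba|)$ would then give $\varrho(\z,\ba)\le\log3$. Hence $\psi_1(\z)\ge|\z|/2=\sigma(\z)/2$.

Otherwise choose $\ell\ge0$ with $16h_\ell<\varrho(\z,S)\le32h_\ell$, and $\ba\in S_\ell$ with $\varrho(\z,\ba)\le33h_\ell$. If $(\ba,\ell)$ is marked, the cell containing $\z/t$ is selected for every $t\in[1,q_\ell]$. Then $\psi_2(\z)\ge ch_\ell|\z|\ge c\,\sigma(\z)$.

If $(\ba,\ell)$ is not marked, let $m\le\ell$ be maximal with $(\ba,m)$ active. Then $m+L(\ba)<\ell\le n$, so $u_{\ba,m}$ is defined and $33h_\ell<1$. By \eqref{eq:rho} and \eqref{eq:L},
\[
2r\le8h_\ell|\ba|\le|\z-\ba|\le66h_\ell|\ba|\le h_{m+1}\underline a.
\]
The equality case of Lemma \ref{lem:cone} gives $\psi_3(\z)\ge|\z-\ba|-r\ge|\z-\ba|/2\ge\sigma(\z)/4$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
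Let $f$ be $1$-Lipschitz with $f(\zero)=0$, and take $g$ and $\psi$ from Lemmas \ref{lem:approx} and \ref{lem:majorant}. Then $|f-g|\le C\psi$. By \eqref{eq:weight},
\begin{align*}
\E f(\Y)-\E f(\Z)&\le\E g(\Y)-\E g(\Z)+C\{\E\psi(\Y)-\E\psi(\Z)\}+2C\,\E\psi(\Z)\\
&\le C\Sigma(S)\,\Delta(\Y,\Z)+C\,\E\{\dist(\Z,S)\}.
\end{align*}
Taking the supremum over $f$ finishes the proof.
\end{proof}

\subsection{Approximating a max-characteristic function with few atoms}\label{sec:lower}

In this section we prove Proposition \ref{prop:sparse}. We use the following theorem of \citet{richter}; see also \citet{bt06}. If $\mu$ is a finite measure and $\mathcal H$ is a finite-dimensional space of $\mu$-integrable functions containing the constants, then some nonnegative measure carried by at most $\dim\mathcal H$ points has the same integrals as $\mu$ on $\mathcal H$. Our task is to find a small space that contains close upper and lower bounds for every $M_{\x}$.

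We do this first for \emph{lower orthants}, that is, products of intervals of the form $(-\infty,\beta)$, $(-\infty,\beta]$ or $\R$.

\begin{lemma}\label{lem:brackets}
Let $\nu$ be a finite Borel measure on $\R^d$ and $p\ge0$ an integer. There is a linear space $\mathcal H$ of bounded Borel functions, of dimension at most $2^{p+1}(p+1)^{d-1}$, such that every lower orthant $O$ admits $\underline u,\overline u\in\mathcal H$ with
\[
\underline u\le\ind_O\le\overline u\ \text{ everywhere},\qquad
\int(\overline u-\underline u)\,d\nu\le2^{-p}(p+1)^{d-1}\nu(\R^d).
\]
\end{lemma}

\begin{proof}
Fix $\gamma=2^{-p}\nu(\R^d)$. For every measure on $\R^m$ of mass at most $2^j\gamma$, we construct by recursion a space of dimension at most $N(m,j)$ that brackets each lower orthant with integrated gap at most $B(m,j)\gamma$. The constants serve for $m=0$, with $N=1$ and $B=0$. They also serve for $j=0$, $m\ge1$, with $N=B=1$.

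For $m,j\ge1$ let $t$ be a median of the first coordinate. The restrictions of the measure to $\{y_1<t\}$ and $\{y_1>t\}$ have mass at most $2^{j-1}\gamma$. Let $\mathcal H_<$ and $\mathcal H_>$ be their spaces. Let $\mathcal H'$ be the space for the projection, onto the last $m-1$ coordinates, of the restriction to $\{y_1\le t\}$. We take
\[
\ind_{\{y_1<t\}}\mathcal H_<+\ind_{\{y_1>t\}}\mathcal H_>+\ind_{\{y_1\le t\}}\mathcal H'.
\]
Write $O=I\times O'$ with $I\subset\R$. If $t\notin I$, then $\ind_O=\ind_{\{y_1<t\}}\ind_O$. If $t\in I$, then $\ind_O=\ind_{\{y_1\le t\}}\ind_{O'}+\ind_{\{y_1>t\}}\ind_O$. Bracketing the terms separately, we may put
\[
N(m,j)=N(m-1,j)+2N(m,j-1),\qquad B(m,j)=B(m-1,j)+B(m,j-1).
\]
Thus $N(1,j)=2^{j+1}-1$ and $B(1,j)=1$. By Pascal's rule, $B(m,j)=\binom{j+m-1}{m-1}\le(j+1)^{m-1}$ and $N(m,j)\le2^{j+1}B(m,j)$ for all $m\ge1$. Take $m=d$ and $j=p$.
\end{proof}

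We apply these brackets to the gradient of $M_{\x}$ along the segments that join each point to $S$. This is what produces the factor $\int\dist(\z,S)\,\mu(d\z)$ in the error.

\begin{proof}[Proof of Proposition \ref{prop:sparse}]
Let $\pi:\R_+^d\to S$ be a Borel nearest-point map for $\|\cdot\|_1$. Put $\bm v(\z)=\z-\pi(\z)$ and $\mathcal E=\int\|\bm v\|_1\,d\mu$. If $n<4d$, the image of $\mu$ under $\pi$ has error at most $|\x|\mathcal E$, which suffices. Otherwise let $p\ge0$ be the largest integer with
\[
d\,2^{p+2}(p+1)^{d-1}\le n.
\]
Then $p+2\le\log_2n$, and maximality gives
\begin{equation}\label{eq:p}
2^{-p}(p+1)^{d-1}\le8d\,(p+2)^{2d-2}/n\le Cn^{-1}\log^{2d-2}(2+n).
\end{equation}

For $1\le i\le d$ let
\[
U_i(\x)=\{\y\in\R_+^d:\ x_iy_i>1,\ x_iy_i>x_jy_j\text{ for }j<i,\ x_iy_i\ge x_jy_j\text{ for }j>i\}.
\]
Along the segment $\y_t(\z)=\pi(\z)+t\bm v(\z)$, the function $M_{\x}$ is a maximum of $d+1$ affine functions of $t$. The first of them to attain the maximum changes only finitely often. Therefore
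\begin{equation}\label{eq:segment}
M_{\x}(\z)=M_{\x}(\pi(\z))+\sum_{i=1}^dx_iv_i(\z)\int_0^1\ind_{U_i(\x)}(\y_t(\z))\,dt.
\end{equation}
For $y_i>0$ put $\Gamma_i(\y)=(1/y_i,(y_j/y_i)_{j\ne i})\in\R^d$. If $x_i>0$, then $U_i(\x)$ is the inverse image under $\Gamma_i$ of a lower orthant $O_i$. If $v_i(\z)\ne0$ and $0<t<1$, the $i$th coordinate of $\y_t(\z)$ is positive. We may thus define $\nu_i$ as the image of the measure $|v_i(\z)|\,\mu(d\z)\,dt$ on $\{v_i\ne0\}\times(0,1)$ under $(\z,t)\mapsto\Gamma_i(\y_t(\z))$. The masses of the $\nu_i$ add up to $\mathcal E$.

Let $\mathcal H_i$ be the space given by Lemma \ref{lem:brackets} for $\nu_i$ and $p$. For $u\in\mathcal H_i$ put
\[
T_i^\pm u(\z)=\{\pm v_i(\z)\}_+\int_0^1u\{\Gamma_i(\y_t(\z))\}\,dt,
\]
read as $0$ if $v_i(\z)=0$. Let $\mathcal H$ be spanned by all the $T_i^\pm u$ and by all functions of $\pi(\z)$. It consists of $\mu$-integrable functions and contains the constants, and
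\[
\dim\mathcal H\le\#S+2d\cdot2^{p+1}(p+1)^{d-1}\le\#S+n.
\]
Let $\mu'$ be the measure given by Richter's theorem for $\mathcal H$.

Fix $\x$. For each $i$ with $x_i>0$, take the brackets $\underline u_i\le\ind_{O_i}\le\overline u_i$ in $\mathcal H_i$. By \eqref{eq:segment}, $M_{\x}$ lies everywhere between the two elements
\begin{align*}
\underline g&=M_{\x}\circ\pi+\sum_{i:\,x_i>0}x_i(T_i^+\underline u_i-T_i^-\overline u_i),\\
\overline g&=M_{\x}\circ\pi+\sum_{i:\,x_i>0}x_i(T_i^+\overline u_i-T_i^-\underline u_i)
\end{align*}
of $\mathcal H$. Both $\int M_{\x}\,d\mu$ and $\int M_{\x}\,d\mu'$ therefore belong to the interval $[\int\underline g\,d\mu,\int\overline g\,d\mu]$. Its length is
\[
\sum_{i:\,x_i>0}x_i\int(\overline u_i-\underline u_i)\,d\nu_i\le|\x|\,2^{-p}(p+1)^{d-1}\mathcal E,
\]
and \eqref{eq:p} completes the proof.
\end{proof}

\end{document}
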